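# The Sensor Complexity of Active Collaborative Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

An appliance-level energy breakdown can be inferred for a whole region from monthly bills and a few sub-meters, provided the home × appliance × month tensor has low rank. Active collaborative sensing places these sub-meters on ⟨home, appliance⟩ pairs in response to earlier readings. It has not been known how many are needed, or how much is gained by reacting to the readings.

We answer both questions for exact readings, with $N$ appliances, rank $r$, bills of full rank, generic homes and arbitrary appliance factors. When the tensor has a unique decomposition, $\Theta(N+rN^{1/k})$ sensors are necessary and sufficient for deterministic policies with $k$ rounds of installation. A fixed plan therefore needs $\Theta(Nr)$ sensors, while logarithmically many rounds need only $\Theta(N+r)$. Even without uniqueness, our policy uses at most 14 times as many sensors as a planner who knows the tensor in advance. When prices depend on the appliance, a second policy pays $O(\log^4 r)$ times that planner's cost in expectation. All policies and reconstructions run in polynomial time.

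**Keywords:** active learning, tensor completion, energy breakdown, matroid union

## 1 Introduction

Every household receives an energy bill, but few know which appliances are responsible for it. Collaborative sensing supplies this breakdown by fitting a low-rank model to the bills of all homes and to sub-meters in a few of them [2, 3]. Sub-meters are expensive, so Jia, Batra, Wang and Whitehouse [1] proposed to choose ⟨home, appliance⟩ pairs sequentially, guided by the readings collected so far. They observed substantial savings on real data. Their analysis compares error bounds after a single selection, and leaves the underlying question open: *how many sensors does an exact breakdown require, and how many can active selection save?*

The question is easy if all factors are generic. One appliance metered in $r$ homes then reveals the latent structure, and one sensor suffices for each other appliance. Appliance factors, however, need not be generic, because a latent pattern such as cooling may involve only one or two devices. This creates three difficulties. First, the appliances that carry the structure are not known in advance. Second, there may be no small set of them. If each appliance has its own pattern, completing enough appliance slices to separate all patterns costs order $r^2$ sensors. Third, an economical deployment sees each slice only in part, so reconstruction means solving nonlinear equations.

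In this work, we resolve these difficulties with one object, the *core* of the appliance factors. It consists of the latent patterns that a given number of homes cannot tell apart. We show that the core can be computed from the readings before any pattern has been identified. Each round adds sensors only to appliances that span the current core, and the cores shrink fast enough that the total cost is linear.

We prove that the resulting policy attains the optimal $k$-round budget $\Theta(N+rN^{1/k})$, with absolute constants (Theorems 1 and 3). It is also within a constant factor of the best deployment for each individual tensor (Theorem 2). Finally, we treat heterogeneous installation costs, which were left open in [1] (Theorem 4). None of the bounds depends on the number of homes.

## 2 Related Work

Factorization methods for energy breakdown were developed in [2, 3], and GRATE [4] adds the constraint that appliances sum to at most the bill. These methods take the deployment as given. In tensor terms, a sensor reveals a fiber. Recovery from prescribed patterns of fibers is studied in [5, 6].

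Adaptive tensor completion from individual entries was studied by Krishnamurthy and Singh [7]. The closest guarantee to ours is that of Haselby et al. [8]. They complete $s$ slices, assuming that any $s$ slices separate all components, and then apply Jennrich's algorithm [9]. In our model this takes order $sr+N$ sensors, and $s$ can be of order $N$. We need no assumption of this kind, and we prove matching lower bounds.

Our reconstruction linearizes $2\times2$ minors, an idea of De Lathauwer [10]. Johnston, Lovitz and Vijayaraghavan [11] and Dastidar, Weicht and Wein [12] analyzed it when both matrix factors are generic, the latter by a sparse specialization. Lemma 1 also uses a specialization, but allows one factor to be arbitrary. Polynomial-time decomposition without genericity is available under Kruskal-type conditions [13], which are additive in the ranks of the factors. Our condition is multiplicative.

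The core belongs to the classical principal partition of a matroid [15]. The link between generic tensor products and matroid union is also classical; see [16]. The weight update in Theorem 4 comes from online set cover [18].

## 3 Methodology

We first fix the model. We then show how to separate latent patterns and how to find those that cannot yet be separated, and combine the two into a policy. The proofs of Lemmas 1–3 are in the Supplementary section.

### 3.1 Problem Statement

There are $M$ homes, $N\ge2$ appliances and $T$ months. As in [1], the bill is an additional appliance, numbered $0$. The slice of appliance $j$ in the real tensor $E$ is
$$E_j=H\Delta_jS^\top,\qquad \Delta_j=\operatorname{diag}(A_{j1},\dots,A_{jr}),\qquad j=0,\dots,N,$$
where $H$ is $M\times r$ and $S$ is $T\times r$. We call $\ell\in[r]$ a *component*, and write $a_\ell$ for column $\ell$ of $A$. The following assumptions hold throughout.

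- **Aggregate readings.** The bills $E_0$ are known and have rank $r$. Hence $H$ and $S$ have full column rank, and we can rescale so that $A_{0\ell}=1$ for all $\ell$. Bills may include unmetered loads.
- **Generic homes.** The entries of $H$ are algebraically independent over the field $\mathbb Q(A)$ generated by the entries of $A$. This holds almost surely if $H$ has a density. We also assume $M\ge8r$. Nothing further is assumed about $A$ or $S$.
- **Sensor installation.** A sensor on $(i,j)$ reveals row $i$ of $E_j$ and is never removed. A *$k$-round policy* installs $k$ batches of sensors, each chosen from the bills and all earlier readings.

A sensor only has to run over a window of months on which the bills have rank $r$. Its row lies in the row space of $E_0$, so this window determines the rest of the row.

Let $n$ be the largest number of equal columns of $A$. The case $n=1$ is Jennrich's condition, which here is equivalent to uniqueness of the CP decomposition.

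A deployment $\Omega\subseteq[M]\times[N]$ *determines* $E$ if no other real tensor of CP rank at most $r$ has the same bills and the same readings on $\Omega$. Let $\mathrm{OPT}(E)$ be the size of a smallest such deployment. Polynomial time means polynomially many exact arithmetic operations and eigenspace computations.

### 3.2 Energy Tensor Completion

Let $\mathcal V$ be the row space of $E_0$. The map $S^\top$ identifies $\mathcal V$ with $\mathbb R^r$. Under this identification, reading $(i,j)$ is the linear form
$$p\mapsto\sum_\ell H_{i\ell}A_{j\ell}\,p_\ell .$$
We can compute in $\mathcal V$, but we do not know its coordinate vectors $e_\ell$. We say that $U\subseteq[r]$ is *known* if we hold some basis of the coordinate subspace $\mathbb R^U$.

Let $\Lambda(U)$ be the set of appliances whose row of $A$ is not constant on $U$. Call $U$ *uniform* if $\Lambda(U)=\emptyset$. Since $H_{1\ell}\ne0$, the readings of home 1, restricted to a known $\mathbb R^U$, reveal all linear relations among the rows of $A$ on $U$. In particular they reveal $\Lambda(U)$ and the value of each constant row.

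If row $j$ equals $\alpha$ on $U$, then $E_jp=\alpha E_0p$ for all $p\in\mathbb R^U$. Also, $E_j$ vanishes on $\mathcal V^\perp$. To complete the tensor, it is therefore enough to cover $[r]$ by known uniform sets.

Consider a family $(b_\ell)_{\ell\in U}$ of nonzero vectors with coordinates in $\mathbb Q(A)$. We say that it is *read in $m$ homes* if we are given the maps
$$\Phi_i(p)=\sum_{\ell\in U}H_{i\ell}\,p_\ell\, b_\ell,\qquad i=1,\dots,m,$$
in some basis of $\mathbb R^U$. For $J\subseteq[N]$, let $a_\ell^J$ be the restriction of $a_\ell$ to the rows $\{0\}\cup J$. Metering $J$ in $m$ homes reads the family $(a_\ell^J)$ in those homes.

Write $\operatorname{rk}C$ for the rank of $(b_\ell)_{\ell\in C}$. The family is *$t$-sparse* if $|C|\le t\operatorname{rk}C$ for all $C\subseteq U$.

**Lemma 1.** *Suppose a $t$-sparse family is read in $2t$ homes. The space*
$$\mathcal K=\{Q\in\mathbb R^U\otimes\mathbb R^U:\ (\Phi_i\otimes\Phi_{i'})Q\text{ is symmetric for all }i,i'\le 2t\}$$
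*is spanned by the tensors $e_\ell\otimes e_m$ for which $b_\ell$ is parallel to $b_m$. The subspaces $\mathbb R^K$, for the parallel classes $K$, can be computed in polynomial time.*

Lemma 1 is also a decomposition theorem. Take a fully observed tensor with a generic first factor having $m$ rows, a third factor of full column rank, and any second factor with pairwise nonparallel columns. It can be decomposed in polynomial time if those columns are $\lfloor m/2\rfloor$-sparse. This is within a factor of about two of a necessary condition. If they are not $m$-sparse, the products of the first two factors are dependent, and the tensor has smaller rank.

### 3.3 Uncertainty Quantification

Appliance factors need not be sparse, so we must locate the obstruction. For an integer $t\ge 1$, put $\delta_t(C)=|C|-t\operatorname{rk}C$. This function is supermodular, so it has a unique smallest maximizer $D_t\subseteq U$. We call $D_t$ the *$t$-core*.

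**Lemma 2.** *The cores have the following properties.*

*(a) The vectors outside $D_t$ are $t$-sparse modulo the span of $D_t$.*

*(b) If $F$ is a subspace and the vectors not in $F$ are $t$-sparse modulo $F$, then the vectors of $D_t$ lie in $F$.*

*(c) $D_{t+1}\subseteq D_t$, and $D_t=\emptyset$ for $t\ge|U|$. Moreover, $t\operatorname{rk}D_t\le|U|$ and $\sum_{t\ge1}\operatorname{rk}D_t\le|U|$.*

The core is defined through the unknown factors, but it is visible in the readings.

**Lemma 3.** *Suppose a family is read in $2t$ homes. Put $\Phi=(\Phi_1,\dots,\Phi_t)$ and $\Phi'=(\Phi_{t+1},\dots,\Phi_{2t})$. Then*
$$\mathbb R^{D_t}=\sum_{\lambda=1}^{|U|}\ker(\Phi+\lambda\Phi').$$

Our policies meter each appliance $j$ in the homes $1,\dots,m_j$. Let $J(t)=\{j:m_j\ge2t\}$. For a set $U$ and an integer $t$, take the family $(a_\ell^{J(t)})_{\ell\in U}$ and its $t$-core $D$. We say that $U$ *splits at $t$* if
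$$\operatorname{rk}U-\operatorname{rk}D\ge2 .$$
Its *pieces* are then the sets $D\cup K$, where $K$ runs over the parallel classes of $U\setminus D$ modulo the span of $D$. The pieces are proper subsets of $U$ and cover it. A non-uniform set that splits at no $t$ is *stuck*.

If $U$ is known, its pieces can be computed. Lemma 3 gives $\mathbb R^D$, and $\Phi_1(\mathbb R^D)$ is the span of $D$. We pass to the quotients by these two spaces and apply Lemma 1, whose hypothesis holds by Lemma 2(a).

### 3.4 Active Sensor Deployment

> **Algorithm 1 (Reconstruction).** Start with the cover $\{[r]\}$. While it contains a non-uniform set:
> 1. Replace each non-uniform set by its pieces. Report failure if one is stuck.
> 2. One at a time, delete sets contained in the union of the others.
>
> Output $E$ as in Section 3.2.

Step 2 is a test on sums of subspaces, and it leaves at most $r$ sets. The size of the largest non-uniform set decreases in every pass, so there are at most $r$ passes. Thus Algorithm 1 runs in polynomial time.

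> **Algorithm 2 (Deployment).** The parameters are integers $q\ge2$ and $1\le t_1\le r$. Put $t_\nu=\min(r,t_1q^{\nu-1})$ and $\sigma_\nu=t_1+\dots+t_\nu$. Start with $D^0=[r]$ and $J_1=[N]$. For $\nu=1,2,\dots$, while $D^{\nu-1}\neq\emptyset$:
> 1. Meter every appliance of $J_\nu$ in the homes $1,\dots,2\sigma_\nu$.
> 2. Use Lemma 3 to find the $t_\nu$-core $D^\nu$ of $(a_\ell^{J_\nu})_{\ell\in D^{\nu-1}}$.
> 3. Choose a minimal $J_{\nu+1}\subseteq J_\nu$ such that the rows $\{0\}\cup J_{\nu+1}$ span all rows of $A$ on $D^\nu$.
>
> Finally perform $n-1$ *top-ups*, each of which increases every $m_j$ by 2.

The value of $n$ is not needed in advance. We top up until Algorithm 1 succeeds, read $n$ from its output, and perform any remaining top-ups. Theorem 1 shows that success comes within $n-1$ top-ups. Since $\sigma_\nu\le3r$, at most $8r$ homes are used.

By induction, the rows $\{0\}\cup J_\nu$ span all rows of $A$ on $D^{\nu-1}$. The columns $a_\ell$ and $a_\ell^{J_\nu}$ therefore satisfy the same linear relations there. Since cores are nested, $D^\nu$ is the $t_\nu$-core of the full family $(a_\ell)_{\ell\in[r]}$.

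### 3.5 Convergence Analysis

**Theorem 1.** *The deployment of Algorithm 2 determines $E$, and Algorithm 1 recovers $E$ from it. The number of sensors is at most*
$$2t_1N+4qr+2N(n-1).\tag{1}$$
*In particular:*

*(i) With $q=2$ and $t_1=1$, it uses at most $2Nn+8r$ sensors.*

*(ii) If $n=1$, then with $q=\lceil N^{1/k}\rceil$ and $t_1=\lceil r/q^{k-1}\rceil$ it uses at most $k$ rounds and $2N+6r\lceil N^{1/k}\rceil$ sensors.*

*Proof.* **Cost.** Let $\rho(t)$ be the rank of the $t$-core of $(a_\ell)_{\ell\in[r]}$, and put $t_0=0$. Round $\nu\ge2$ installs $2t_\nu|J_\nu|\le2q\,t_{\nu-1}\rho(t_{\nu-1})$ sensors. It takes place only if $t_{\nu-1}<r$, so $t_{\nu-2}\le t_{\nu-1}/2$. As $\rho$ is nonincreasing,
$$t_{\nu-1}\rho(t_{\nu-1})\le2\sum_{t_{\nu-2}<t\le t_{\nu-1}}\rho(t).$$
By Lemma 2(c), these rounds install at most $4qr$ sensors in total. Adding the first round and the top-ups gives (1), and (i) follows. In (ii), we have $t_k=r$ and $t_1N\le N+qr$.

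**No set is stuck.** Let $U\subseteq[r]$ split at no $t$. We show that $U$ is uniform. First we prove, with $\sigma_0=0$, that
$$|U\setminus D^\nu|\le\sigma_\nu\quad\text{for all }\nu.\tag{2}$$
Assume this for $\nu-1$. Take $t=\sigma_\nu$ and $b_\ell=a_\ell^{J(t)}$, and note that $J(t)\supseteq J_\nu$. Let $F$ be the span of the $b_\ell$ with $\ell\in D^\nu$.

By Lemma 2(a), the vectors indexed by $D^{\nu-1}\setminus D^\nu$ are $t_\nu$-sparse modulo $F$. At most $\sigma_{\nu-1}$ other vectors of $U$ lie outside $F$. So the vectors of $U$ outside $F$ are $t$-sparse modulo $F$. By Lemma 2(b), the $t$-core of $U$ lies in $F$.

Since $U$ does not split at $t$, its vectors span at most a line modulo $F$. By $t_\nu$-sparsity, $U$ has at most $t_\nu$ elements in $D^{\nu-1}\setminus D^\nu$. This proves (2).

In the last round $D^\nu=\emptyset$, so $|U|\le\sigma_\nu$. We now go through the rounds backwards. Suppose $|U|\le\sigma_\nu+n$, and take $t=\sigma_\nu+n-1$. The top-ups ensure that $J(t)\supseteq J_\nu$.

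A family of at most $t+1$ nonzero vectors with rank at least 2 is $t$-sparse. Its core is then empty, and it splits. So $(a_\ell^{J(t)})_{\ell\in U}$ has rank at most 1, which means that every appliance of $J_\nu$ is constant on $U$. Hence $U\cap D^{\nu-1}$ is uniform and has at most $n$ elements. By (2), $|U|\le\sigma_{\nu-1}+n$.

Continuing down to $\nu=1$, where $J_1=[N]$, shows that $U$ is uniform. Algorithm 1 therefore succeeds.

**Uniqueness.** Let $E'$ have CP rank at most $r$ and agree with the data. Its bills have rank $r$. So its slices vanish on $\mathcal V^\perp$, and $\mathcal V$ has a basis of vectors $p$ satisfying $E'_jp=\alpha_jE_0p$ for all $j$, with scalars $\alpha_j$ depending on $p$. Fix such a $p$, and let $U$ be its support in $\mathbb R^r$.

Suppose $U$ splits at $t$, with core $D$. Agreement with the data gives
$$\Phi_i(p)=(E_0p)_i\cdot(\alpha_j)_{j\in\{0\}\cup J(t)}\qquad(i\le2t).$$
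These vectors are all parallel. In the quotient by $\mathbb R^D$ we thus have $p\otimes p\in\mathcal K$. By Lemma 1, $U\setminus D$ is a single parallel class, a contradiction.

So $U$ is uniform, and $E_jp=A_{j\ell}E_0p$ for $\ell\in U$. Since $|U|\le n$ and $H$ is generic, some home $i\le n$ has $(E_0p)_i\ne0$. Every appliance is metered in that home, so $\alpha_j=A_{j\ell}$. Hence $E'_jp=E_jp$ for every basis vector $p$, and $E'=E$. ∎

## 4 Theoretical Evaluation

We compare our policy with a planner who knows $E$, and then with all policies that use the same number of rounds. We report no experiments. Both comparisons use the following identity. If $\Delta$ is diagonal, $z_\ell=0$ and $G=I+ze_\ell^\top$, then
$$G\Delta G^{-1}=\Delta-(\Delta-\Delta_{\ell\ell}I)\,z\,e_\ell^\top.\tag{3}$$

### 4.1 The Clairvoyant Baseline

**Lemma 4.** *Suppose $\Omega$ determines $E$ and has $m_j^*$ sensors on appliance $j$, in any homes.*

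*(a) If every column indexed by $C$ differs from $a_\ell$, then $\sum_{j\in\Lambda(C\cup\{\ell\})}m_j^*\ge|C|$.*

*(b) $m_j^*\ge n$ for every $j\in[N]$.*

*Proof.* (a) Otherwise some nonzero $z\in\mathbb R^C$ satisfies $(H(\Delta_j-A_{j\ell}I)z)_i=0$ for all $(i,j)\in\Omega$, because these equations are trivial when $j\notin\Lambda(C\cup\{\ell\})$. Replace $H$ by $HG$ and $S^\top$ by $G^{-1}S^\top$. By (3), slice $j$ changes by $-H(\Delta_j-A_{j\ell}I)z\,(Se_\ell)^\top$. This change vanishes on the bills and on $\Omega$, but is nonzero for some $j$.

(b) Let $K$ index $n$ equal columns, and suppose $m_j^*<n$. Choose a nonzero $z\in\mathbb R^K$ such that $Hz$ vanishes at the homes where $j$ is metered. All slices are unchanged by a change of basis in $\mathbb R^K$, so we can make $Hz$ a column of the home factor. Changing the coefficient of appliance $j$ in this component alters $E_j$ but no reading. ∎

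**Theorem 2.** *For every $E$, Algorithm 2 with $q=2$ and $t_1=1$ uses at most $14\,\mathrm{OPT}(E)$ sensors.*

*Proof.* Lemma 4(b) gives $\mathrm{OPT}\ge Nn$. Lemma 4(a), applied to all columns different from $a_1$, gives $\mathrm{OPT}\ge r-n$. Since $N\ge2$, we have $2Nn+8r\le6Nn+8(r-n)\le14\,\mathrm{OPT}$. ∎

It is essential to select pairs rather than whole homes. Suppose appliance 1 has $r$ distinct coefficients and the other appliances have constant rows. By Lemma 4(a), instrumenting whole homes then takes at least $N(r-1)$ sensors.

### 4.2 Budget Size and Number of Rounds

**Theorem 3.** *Any deterministic $k$-round policy that recovers every tensor with $n=1$ uses at least*
$$\max\{N,\ \tfrac12\,rN^{1/k}\}$$
*sensors on some tensor. This holds even when all factors are nonnegative and the appliances sum to at most the bill.*

Together with Theorem 1(ii), this gives the $k$-round budget $\Theta(N+rN^{1/k})$.

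*Proof.* Call component $\ell$ *free* if $a_\ell=(1,0,\dots,0)$. Call it *owned by $j$* if the only nonzero entry of $a_\ell$ besides $A_{0\ell}$ is $A_{j\ell}\in(0,1)$. We use tensors in which $H$ and $S$ are positive, $A$ is rational, each component is free or owned, and the owned columns are distinct. Such a tensor has $n=1$ if at most one component is free.

Every appliance must receive a sensor, since otherwise a small rational change to its row of $A$ would go unnoticed. This gives the bound $N$.

**Hiding a component.** Let $j$ own the set $K$, and suppose $j$ has been read in at most $|K|$ homes. We claim that a free component $\ell$ can be given to $j$ so that the tensor changes, but no bill or past reading does.

Choose a set $P$ of $|K|$ homes containing those where $j$ has been read. For a small rational $\varepsilon>0$, set $A_{j\ell}=\varepsilon$ and define $z\in\mathbb R^K$ by
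$$H_{P,K}\,(\Delta_j-\varepsilon I)_{K,K}\,z=\varepsilon H_{P,\ell}.$$
Replace $H$ by $HG$ and $S^\top$ by $G^{-1}S^\top$, where $G=I+ze_\ell^\top$. By (3), the bills and the other appliances are unchanged. Slice $j$ changes by
$$H\big(\varepsilon e_\ell-(\Delta_j-\varepsilon I)z\big)(Se_\ell)^\top,$$
which is nonzero and vanishes on $P$.

For small $\varepsilon$ the factors stay positive and the owned columns stay distinct. Column $\ell$ of $H$ is multiplied by a matrix close to the identity, whose entries are rational functions of the other columns. So the entries of $H$ generate the same field as before, and remain algebraically independent. This proves the claim.

**The adversary.** Suppose the policy always uses at most $B<\frac12rN^{1/k}$ sensors. Start with all components free and all appliances *alive*. We maintain that each alive appliance owns exactly as many components as it has sensors.

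Put $N_\nu=\lceil N^{1-\nu/k}\rceil$, so that $N_0=N$, $N_k=1$ and $N_\nu/N_{\nu-1}\le2N^{-1/k}$. Suppose the policy requests $\beta_\nu$ sensors in round $\nu$. Among the $N_{\nu-1}$ alive appliances, keep alive the $N_\nu$ with the fewest new requests. Give each of these one free component per new request, preserving all earlier answers. Then answer the requests truthfully. This consumes at most $2\beta_\nu N^{-1/k}$ free components.

Before each round, the transcript is consistent with a tensor having $n=1$, obtained by giving the free components to an alive appliance. Therefore $\beta_1+\dots+\beta_\nu\le B$ at every stage. Fewer than $r$ components are consumed, so the construction can always continue.

After round $k$, one appliance is alive and at least one component is free. Give that appliance all free components but one, and then give it the last one. These are two different tensors with $n=1$ and the same transcript. The policy fails on one of them. ∎

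### 4.3 Heterogeneous Cost

Now let a sensor on appliance $j$ cost $c_j>0$, and let $\mathrm{OPT}_c(E)$ be the least cost of a deployment that determines $E$. Assume $r\ge2$.

**Theorem 4.** *There is a randomized polynomial-time policy that always outputs $E$ and has expected cost $O(\log^4r)\cdot\mathrm{OPT}_c(E)$, for every $E$ and all costs.*

The policy keeps weights $x_j$, and we write $x(Z)=\sum_{j\in Z}x_j$. Call the powers of two up to $2r$ *scales*. For each scale $t$ it keeps a set $R_t$ of appliances, initially empty, whose members are metered in the first $2t$ homes. Put $\kappa=61\ln r\,\lceil\log_2r\rceil$. Whenever $x_j$ increases by $y$, appliance $j$ is added to each $R_t$ independently with probability $\min(1,\kappa y/t)$.

> **Algorithm 3.** Meter every appliance in home 1, and raise every $x_j$ from 0 to 1. Run Algorithm 1. While its current set $U$ is stuck:
> 1. If $x(\Lambda(U))<|U|/2$, let $c=\min_{j\in\Lambda(U)}c_j$, and multiply $x_j$ by $1+c/c_j$ for each $j\in\Lambda(U)$.
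> 2. Otherwise, meter every appliance in the first $2r$ homes.

Step 1 doubles the weight of a cheapest appliance in $\Lambda(U)$, so it occurs $O(\log r)$ times per set. After step 2, every non-uniform set splits at $t=r$. Hence the policy always outputs $E$ in polynomial time. The cost bound is proved in the Supplementary section.

## 5 Discussions

Our results have three limits.

- **Noise.** We assume exact low rank and exact readings. Nearly dependent appliance factors can make the rank tests ill-conditioned, and we prove no quantitative stability bound.
- **Time.** Each round needs a window on which the bills have rank $r$, and so lasts at least $r$ months. We do not treat bills of smaller rank.
- **Randomization and prices.** Theorem 3 concerns deterministic policies. We also do not know the best power of $\log r$ in Theorem 4.

## 6 Conclusion

For exact low-rank data, active selection reduces the sensor budget for energy breakdown from $\Theta(Nr)$ to $\Theta(N+r)$. With $k$ rounds the optimal budget is $\Theta(N+rN^{1/k})$. The same polynomial-time policy that achieves this trade-off comes within a constant factor of a planner who already knows the tensor.

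## Supplementary

We use the matroid union theorem [14]: the largest subset of $C$ that is a union of $t$ independent sets has size $|C|-\max_{C'\subseteq C}\delta_t(C')$. In particular, a $t$-sparse family is a union of $t$ independent sets. Assigning a different unit vector to each independent set shows that, for generic $g_\ell\in\mathbb C^t$,
$$\operatorname{rank}\,(g_\ell\otimes b_\ell)_{\ell\in C}\ \ge\ |C|-\max_{C'\subseteq C}\delta_t(C').\tag{4}$$

### Proof of Lemma 1

The space $\mathcal K$ is defined by the linear equations
$$\sum_{\ell,m}Q_{\ell m}H_{i\ell}H_{i'm}\;b_\ell\wedge b_m=0\qquad(i,i'\le2t).$$
For every $H$, it contains the stated tensors. A generic $H$ maximizes the rank of this system, so it suffices to find one $H$ for which there are no other solutions.

Partition $U$ into independent sets $I_1,\dots,I_t$, and choose distinct rational numbers $\theta_\ell$. As the $2t$ rows of $H$, take the indicator vector of each $I_\alpha$ and its entrywise product with $\theta$. Fix $\alpha,\beta$, and for $m\in I_\beta$ and $d\in\{0,1\}$ put
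$$v_m^d=\sum_{\ell\in I_\alpha}\theta_\ell^{\,d}\,Q_{\ell m}\,b_\ell .$$
The equations say that
$$\sum_{m\in I_\beta}v_m^d\wedge b_m=0,\qquad\sum_{m\in I_\beta}\theta_m\,v_m^d\wedge b_m=0 .$$

Extend $(b_m)_{m\in I_\beta}$ to a basis. The first equation gives $v_m^d=\sum_{m'\in I_\beta}\gamma_{mm'}b_{m'}$ with $\gamma$ symmetric. The second says that $(\theta_m\gamma_{mm'})$ is also symmetric, so $\gamma$ is diagonal. Thus $v_m^0$ and $v_m^1$ are both multiples of $b_m$.

If $Q_{\ell m}\ne0$ for two indices $\ell\in I_\alpha$, then $v_m^0$ and $v_m^1$ would be independent, since the $\theta_\ell$ are distinct. So there is at most one such $\ell$, and $b_\ell$ is then parallel to $b_m$. This identifies $\mathcal K$.

To find the classes, solve the linear system $(Y\otimes I)Q=(I\otimes Y)Q$, for all $Q\in\mathcal K$, in the unknown operator $Y$. It says that $Ye_\ell\otimes e_m=e_\ell\otimes Ye_m$ whenever $b_\ell$ and $b_m$ are parallel, including when $\ell=m$. The solutions are exactly the operators that are scalar on each $\mathbb R^K$. Their common eigenspaces are the required subspaces. ∎

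### Proof of Lemma 2

For $C$ disjoint from $D_t$, the inequality $\delta_t(D_t\cup C)\le\delta_t(D_t)$ is statement (a).

For (b), let $D'$ index the vectors of $D_t$ that lie in $F$. The rank of $D_t$ is at least $\operatorname{rk}D'$ plus the rank of $D_t\setminus D'$ modulo $F$. Hence $\delta_t(D_t)\le\delta_t(D')$, and minimality gives $D_t=D'$.

For (c), the inclusion follows from (a) and (b), since a $t$-sparse family is $(t+1)$-sparse. Every family of nonzero vectors is $|U|$-sparse, so $D_t=\emptyset$ for $t\ge|U|$. Let $\mu_t=\max\delta_t\ge0$, with $\mu_0=|U|$. The inequality $\mu_t\ge0$ gives $t\operatorname{rk}D_t\le|U|$. Finally,
$$\mu_{t-1}\ge|D_t|-(t-1)\operatorname{rk}D_t=\mu_t+\operatorname{rk}D_t,$$
and summing over $t$ gives the last bound. ∎

### Proof of Lemma 3

Write $D=D_t$, and let $W$ be the span of its vectors. The map $\Phi+\lambda\Phi'$ sends $e_\ell$ to $(h_\ell+\lambda h'_\ell)\otimes b_\ell$, where $h_\ell$ and $h'_\ell$ are the two halves of column $\ell$ of $H$ on the $2t$ homes. For integer $\lambda$, the vectors $h_\ell+\lambda h'_\ell$ are generic. By Lemma 2(a) and (4), the images of the $e_\ell$ with $\ell\notin D$ are independent modulo $\mathbb R^t\otimes W$. So every kernel lies in $\mathbb R^D$.

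Assume $D\neq\emptyset$ and work over $\mathbb C$. For $g=(g_\ell)_{\ell\in D}$, define
$$\Psi(g):\mathbb C^D\to\mathbb C^t\otimes W,\qquad e_\ell\mapsto g_\ell\otimes b_\ell .$$
Fix $\ell\in D$. As $D$ is the smallest maximizer, every $C\subseteq D\setminus\{\ell\}$ has $\delta_t(C)\le\delta_t(D)-1$. By (4), the columns other than $\ell$ have generic rank $t\dim W$. Thus $\Psi(g)$ has a nonzero minor of order $t\dim W$ that does not involve $g_\ell$.

This holds for every $\ell$, so the minors of that order have no common nonconstant factor. The set where $\Psi(g)$ is not surjective is therefore a cone of codimension at least 2, defined over $\mathbb Q(A)$. The generic plane spanned by $h$ and $h'$ meets it only at the origin. So the pencil $\Psi(h)+\lambda\Psi(h')$ is surjective for every $\lambda\in\mathbb C\cup\{\infty\}$.

By the Kronecker canonical form [17], such a pencil is equivalent to a direct sum of blocks of sizes $d\times(d+1)$, with $d\ge0$, whose kernels are spanned by $(1,\lambda,\dots,\lambda^d)$. Here $d<|U|$, so the kernels at $|U|$ distinct values of $\lambda$ span $\mathbb C^D$. The maps are real at $\lambda=1,\dots,|U|$, so their real kernels span $\mathbb R^D$. ∎

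### Proof of Theorem 4

Let $m^*$ be the sensor counts of a cheapest deployment that determines $E$. Lemma 4(b) gives $\sum_jc_j\le\mathrm{OPT}_c$. For non-uniform $U$, choose $\ell$ in a smallest class of equal columns of $U$, and let $C$ consist of the other classes. Lemma 4(a) gives
$$\sum_{j\in\Lambda(U)}m_j^*\ge|U|/2.\tag{5}$$

**Cost of the weights.** After initialization, $1\le x_j\le r$ always holds. Step 1 increases $\sum_jc_jx_j$ by $c\,x(\Lambda(U))<c|U|/2$. It increases $\sum_jc_jm_j^*\log_2x_j$ by at least $c|U|/2$, by (5) and the inequality $\log_2(1+y)\ge y$ on $[0,1]$. Therefore
$$\sum_jc_jx_j\le(1+\log_2r)\,\mathrm{OPT}_c .$$
Let $L\le\log_2r+2$ be the number of scales. Increasing $x_j$ by $y$ costs at most $2\kappa Lc_jy$ in expectation. Apart from step 2, the expected cost is thus $O(\kappa L\log r)\,\mathrm{OPT}_c=O(\log^4r)\,\mathrm{OPT}_c$.

**A high-probability event.** Fix a scale $t$ and a set $Z$ of appliances. Each weight increase is chosen before its coins are tossed. Hence
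$$\mathbf 1[R_t\cap Z=\emptyset]\,\exp(\kappa\,x(Z)/t)$$
is a nonnegative supermartingale starting at 1. The probability that it ever reaches $r^{5s}$ is at most $r^{-5s}$.

There are at most $r^{2s}$ pairs $\emptyset\ne B\subseteq B'\subseteq[r]$ with $|B'|=s$. Take a union bound over these pairs, over $s$ and over the scales. With probability at least $1-4/r^2$, the following holds at all times, for every scale $t$ and every $Z=\Lambda(B')\setminus\Lambda(B)$:
$$R_t\cap Z=\emptyset\quad\Longrightarrow\quad x(Z)\le5|B'|\,t\ln r/\kappa.\tag{6}$$

**On this event, step 2 never occurs.** Let $U$ be stuck, let $u=|U|$, and put
$$f(s)=\max\{x(\Lambda(B)):B\subseteq U,\ |B|\le s\}.$$
Then $f(1)=0$. For $1\le s<u$, let $t$ be the smallest power of two exceeding $u/s$. It is a scale, and $t\le2u/s$.

Since $U$ does not split at $t$, Lemma 2(c) bounds the rank of $(a_\ell^{J(t)})_{\ell\in U}$ by $1+u/t<1+s$. Let $B\subseteq U$ index a basis of this family, so $|B|\le s$. An appliance of $J(t)$ that is constant on $B$ is constant on $U$. As $R_t\subseteq J(t)$, the set $R_t$ misses $\Lambda(U)\setminus\Lambda(B)$.

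For any $B_1\subseteq U$ with $|B_1|\le2s$, apply (6) to $B'=B\cup B_1$, which has at most $3s$ elements. This gives
$$f(2s)\le f(s)+30\,u\ln r/\kappa .$$
Iterating over $s=1,2,4,\dots$ yields
$$x(\Lambda(U))=f(u)\le30\,u\ln r\,\lceil\log_2r\rceil/\kappa<u/2,$$
so the policy takes step 1.

Step 2 therefore has probability at most $4/r^2$. It costs at most $2r\sum_jc_j\le2r\,\mathrm{OPT}_c$, and so adds $O(\mathrm{OPT}_c)$ to the expectation. ∎
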